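\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}\newtheorem{theorem}{Theorem}
\theoremstyle{plain}\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hcB}{\widehat{\mathcal{B}}}
\newcommand{\hcC}{\widehat{\mathcal{C}}}
\newcommand{\hcH}{\widehat{\mathcal{H}}}
\newcommand{\hcK}{\widehat{\mathcal{K}}}
\newcommand{\hcN}{\widehat{\mathcal{N}}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hg}{\hat{g}}
\newcommand{\herm}{\mathsf{H}}
\DeclareMathOperator{\mspan}{span}

\allowdisplaybreaks

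\title{A short proof of structured interpolation for symmetric transfer
  functions of quadratic-bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Large quadratic-bilinear systems can be reduced by projection without losing
  their second-order or time-delay structure.
  Benner, Gugercin and Werner gave three sets of subspace conditions under which
  the reduced model interpolates the first two or three symmetric subsystem
  transfer functions at coinciding frequency arguments.
  We give a short, self-contained proof of their theorem.
  As is implicit in the original statement, the reduced linear part is assumed
  to be invertible at the frequencies involved, so that the reduced transfer
  functions exist.
  The proof looks only at the first subsystem whose state is not reproduced
  exactly, and a single Galerkin orthogonality relation for this subsystem
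  serves all three parts.
  No projectors, reduced dual solutions or earlier interpolation theorems are
  used.
\end{abstract}

\noindent\textbf{Novelty statement:}
The interpolation theorem is known, and Galerkin orthogonality is classical.
The contribution is a simpler proof, which treats one-sided and two-sided
subspace conditions together and dispenses with one of the two identities
underlying the usual argument.


\section{Introduction}%
\label{sec:intro}

Models of physical processes often combine nonlinear terms with a particular
differential structure.
For example, discretizing a reaction-diffusion equation with delayed feedback
can lead to a system of the form
\begin{equation} \label{eqn:delay}
  \begin{aligned}
    E \dot{x}(t) & = A x(t) + A_{\mathrm{d}} x(t - \tau)
      + H \big( x(t) \otimes x(t) \big) + N \big( u(t) \otimes x(t) \big)
      + B u(t), \\
    y(t) & = C x(t),
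  \end{aligned}
\end{equation}
with states $x(t) \in \mathbb{R}^{n}$, inputs $u(t) \in \mathbb{R}^{m}$, outputs
$y(t) \in \mathbb{R}^{p}$ and the Kronecker product~$\otimes$.
For large $n$, one would like to replace~\eqref{eqn:delay} by a model of the
same form with $r \ll n$ states.
Interpolatory methods do so by matching values of the multivariate transfer
functions that come from the Volterra series of the system~\cite{Rug81}.

For first-order quadratic-bilinear systems, this approach was developed with
one-sided projections in~\cite{Gu11} and with two-sided projections
in~\cite{BenB15}.
Structure-preserving interpolation was established for linear systems
in~\cite{BeaG09} and for bilinear systems in~\cite{BenGW21}.
The structured quadratic-bilinear case is due to Werner~\cite{Wer21} and to
Benner, Gugercin and Werner~\cite{BenGW23}.
The main result of the latter work, \cite[Thm.~1]{BenGW23}, has three parts.
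Two of them are deduced there from~\cite[Thm.~6.2 and Lem.~6.4]{Wer21}, and the
third is proven with oblique projectors.
This follows the usual scheme: one shows that the reduced model reproduces
certain primal solutions, shows that it also reproduces certain dual solutions,
and substitutes both facts into the reduced transfer functions; see
also~\cite[Eq.~(2.13)]{AsiABetal19}, \cite[Sec.~3.1]{BenGW21}
and~\cite[Thm.~1]{GoyPB23}.

Here, we argue with the error of the subsystem states instead.
The first nonzero error satisfies a Galerkin orthogonality relation.
The condition on the right basis matrix confines this error to the last
subsystem or rules it out, and the condition on the left basis matrix makes it
invisible in the output.
For a single linear equation, both steps are classical.
They are the algebra behind C{\'e}a's lemma and the Aubin--Nitsche duality
argument~\cite{Cia78}.
In model reduction, they underlie the output error bound
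in~\cite[Prop.~2.1]{ZahBN16}, whose authors also point out the connection to
interpolatory projection.
Related bounds in terms of primal and dual residuals are given
in~\cite{FenAB17} and, for the first two symmetric transfer functions,
in~\cite{KhaAFetal21}.
The closest projector-free proof for quadratic-bilinear systems that we know is
that of~\cite[Thm.~2]{GaoLZ26}, which covers two subsystem levels of first-order
systems under one-sided projection.
Our use of the right basis matrix rests on the same uniqueness argument.

Section~\ref{sec:basics} recalls the transfer functions and the projection
framework.
Section~\ref{sec:interp} contains the theorem and its proof, followed by a
comparison with the earlier argument and a version for other transfer functions.
Section~\ref{sec:conclusions} closes with a summary.


\section{Mathematical preliminaries}%
\label{sec:basics}

This section fixes the setting, which is that of~\cite{BenGW23}.
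We write $\mspan(X)$ for the column space of a matrix $X$ and $X^{\herm}$ for its
conjugate transpose.


\subsection{Structured symmetric transfer functions}

A structured quadratic-bilinear system is given in the frequency domain by
matrix-valued functions
\begin{equation*}
  \cC(s) \in \C^{p \times n}, \quad
  \cK(s) \in \C^{n \times n}, \quad
  \cB(s) \in \C^{n \times m}, \quad
  \cN(s) \in \C^{n \times nm}, \quad
  \cH(s_{1}, s_{2}) \in \C^{n \times n^{2}}.
\end{equation*}
For~\eqref{eqn:delay}, one has $\cK(s) = sE - A - e^{-\tau s} A_{\mathrm{d}}$, and
the other four functions are the constants $C$, $B$, $N$ and $H$.

\begin{definition}[{\cite[Def.~1]{BenGW23}}]%
  \label{def:symTF}
  The first three \emph{symmetric subsystem transfer functions} are
  \begin{equation*}
    G_{j}(s_{1}, \ldots, s_{j}) = \cC(s_{1} + \cdots + s_{j})\,
      g_{j}(s_{1}, \ldots, s_{j}), \qquad j = 1, 2, 3,
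  \end{equation*}
  where, whenever the function values and inverses exist,
  \begin{align*}
    g_{1}(s_{1}) & = \cK(s_{1})^{-1} \cB(s_{1}), \\
    g_{2}(s_{1}, s_{2}) & = \frac{1}{2} \cK(s_{1} + s_{2})^{-1}
      \sum_{(a, b)} \Big( \cH(s_{a}, s_{b})
      \big( g_{1}(s_{a}) \otimes g_{1}(s_{b}) \big) \\*
    & \qquad{}+ \cN(s_{a}) \big( I_{m} \otimes g_{1}(s_{a}) \big) \Big), \\
    g_{3}(s_{1}, s_{2}, s_{3}) & = \frac{1}{6} \cK(s_{1} + s_{2} + s_{3})^{-1}
      \sum_{(a, b, c)} \Big( \cH(s_{a} + s_{b}, s_{c})
      \big( g_{2}(s_{a}, s_{b}) \otimes g_{1}(s_{c}) \big) \\*
    & \qquad{}+ \cH(s_{c}, s_{a} + s_{b})
      \big( g_{1}(s_{c}) \otimes g_{2}(s_{a}, s_{b}) \big) \\*
    & \qquad{}+ \cN(s_{a} + s_{b})
      \big( I_{m} \otimes g_{2}(s_{a}, s_{b}) \big) \Big).
  \end{align*}
  The first sum runs over $(1,2), (2,1)$ and the second over
  $(1,2,3), (1,3,2), (2,3,1)$.
\end{definition}


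\subsection{Reduced-order models by projection}

For basis matrices $V, W \in \C^{n \times r}$, the reduced-order system consists
of
\begin{equation} \label{eqn:projection}
  \begin{gathered}
    \hcC(s) = \cC(s) V, \qquad
    \hcK(s) = W^{\herm} \cK(s) V, \qquad
    \hcB(s) = W^{\herm} \cB(s), \\
    \hcN(s) = W^{\herm} \cN(s) (I_{m} \otimes V), \qquad
    \hcH(s_{1}, s_{2}) = W^{\herm} \cH(s_{1}, s_{2}) (V \otimes V).
  \end{gathered}
\end{equation}
Definition~\ref{def:symTF}, applied to these functions, gives $\hg_{j}$ and
$\hG_{j}$.
By the mixed-product rule for Kronecker products, any matrices $Z, Z'$ with $r$
rows satisfy
\begin{equation} \label{eqn:mixed}
  \begin{aligned}
    \hcN(s) (I_{m} \otimes Z) & = W^{\herm} \cN(s) (I_{m} \otimes V Z), \\
    \hcH(s_{1}, s_{2}) (Z \otimes Z') & =
      W^{\herm} \cH(s_{1}, s_{2}) (V Z \otimes V Z').
  \end{aligned}
\end{equation}


\section{Structured interpolation via Galerkin orthogonality}%
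\label{sec:interp}

We now state and prove the interpolation theorem.
The proof is complete in Section~\ref{subsec:sym} and does not depend on the
later subsections.


\subsection{Interpolation of the symmetric transfer functions}%
\label{subsec:sym}

The value $\hG_{k}(\sigma, \ldots, \sigma)$ is defined only if
$\hcK(\sigma), \ldots, \hcK(k\sigma)$ are invertible.
This requirement is tacit in~\cite{BenGW23}, and we spell it out below.
Remark~\ref{rem:invertible} shows that it cannot be omitted.

\begin{theorem}[{\cite[Thm.~1]{BenGW23}}]%
  \label{thm:sym}
  Consider a structured quadratic-bilinear system and its
  reduction~\eqref{eqn:projection}.
  Let $\sigma \in \C$ be such that $\cC, \cK, \cK(.)^{-1}, \cB, \cN$ are defined
  at $\sigma, 2\sigma, 3\sigma$, and $\cH$ is defined at $(\sigma, \sigma)$,
  $(2\sigma, \sigma)$, $(\sigma, 2\sigma)$.
  Set
  \begin{align*}
    V_{1} & = \cK(\sigma)^{-1} \cB(\sigma), \\
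    V_{2} & = \cK(2\sigma)^{-1} \big( \cH(\sigma, \sigma) (V_{1} \otimes V_{1})
      + \cN(\sigma) (I_{m} \otimes V_{1}) \big), \\
    V_{3} & = \cK(3\sigma)^{-1} \big( \cH(2\sigma, \sigma) (V_{2} \otimes V_{1})
      + \cH(\sigma, 2\sigma) (V_{1} \otimes V_{2})
      + \cN(2\sigma) (I_{m} \otimes V_{2}) \big), \\
    W_{1} & = \cK(2\sigma)^{-\herm} \cC(2\sigma)^{\herm}, \\
    W_{2} & = \cK(3\sigma)^{-\herm} \cC(3\sigma)^{\herm}.
  \end{align*}
  Let $k = 3$ in Parts~(a) and~(c) and $k = 2$ in Part~(b), and let the reduced
  values below exist, that is, let $\hcK(\sigma), \ldots, \hcK(k\sigma)$ be
  invertible.
  \begin{enumerate}[label = (\alph*)]
    \item If $\mspan(V) \supseteq \mspan([\,V_{1} \;\; V_{2} \;\; V_{3}\,])$,
      then
      \begin{equation*}
        G_{1}(\sigma) = \hG_{1}(\sigma), \quad
        G_{2}(\sigma, \sigma) = \hG_{2}(\sigma, \sigma), \quad
        G_{3}(\sigma, \sigma, \sigma) = \hG_{3}(\sigma, \sigma, \sigma).
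      \end{equation*}
    \item If $\mspan(V) \supseteq \mspan(V_{1})$ and
      $\mspan(W) \supseteq \mspan(W_{1})$, then
      \begin{equation*}
        G_{1}(\sigma) = \hG_{1}(\sigma), \quad
        G_{1}(2\sigma) = \hG_{1}(2\sigma), \quad
        G_{2}(\sigma, \sigma) = \hG_{2}(\sigma, \sigma).
      \end{equation*}
    \item If $\mspan(V) \supseteq \mspan([\,V_{1} \;\; V_{2}\,])$ and
      $\mspan(W) \supseteq \mspan(W_{2})$, then
      \begin{align*}
        G_{1}(\sigma) & = \hG_{1}(\sigma), &
        G_{1}(3\sigma) & = \hG_{1}(3\sigma), \\*
        G_{2}(\sigma, \sigma) & = \hG_{2}(\sigma, \sigma), &
        G_{3}(\sigma, \sigma, \sigma) & = \hG_{3}(\sigma, \sigma, \sigma).
      \end{align*}
  \end{enumerate}
\end{theorem}

\begin{proof}
  For $j \leq k$, put $X_{j} = g_{j}(\sigma, \ldots, \sigma)$ and
  $Y_{j} = V \hg_{j}(\sigma, \ldots, \sigma)$.
  The summands in Definition~\ref{def:symTF} coincide at equal arguments, so
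  $X_{1} = V_{1}$, $X_{2} = V_{2}$ and $X_{3} = \frac{1}{2} V_{3}$.
  The same definition expresses $\cK(j\sigma) X_{j}$ as a function $F_{j}$ of
  $X_{1}, \ldots, X_{j-1}$, with $F_{1} = \cB(\sigma)$.
  By~\eqref{eqn:projection} and~\eqref{eqn:mixed}, the full and reduced
  recursions therefore read
  \begin{equation} \label{eqn:recursions}
    \cK(j\sigma) X_{j} = F_{j}(X_{1}, \ldots, X_{j-1}), \qquad
    W^{\herm} \cK(j\sigma) Y_{j} = W^{\herm} F_{j}(Y_{1}, \ldots, Y_{j-1}).
  \end{equation}
  In Parts~(b) and~(c), we have $W_{k-1} = W L^{\herm}$ for some matrix $L$,
  which means
  \begin{equation} \label{eqn:factor}
    \cC(k\sigma) = L W^{\herm} \cK(k\sigma).
  \end{equation}

  The interpolation conditions at $(\sigma, \ldots, \sigma)$ state that
  $\cC(j\sigma)(X_{j} - Y_{j}) = 0$ for $j \leq k$.
  They are trivial if $X_{j} = Y_{j}$ for all $j \leq k$.
  Otherwise, let $j$ be the first index with $X_{j} \neq Y_{j}$.
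  Then $F_{j}$ has the same arguments in both equations
  of~\eqref{eqn:recursions}, and hence
  \begin{equation} \label{eqn:orth}
    W^{\herm} \cK(j\sigma) (X_{j} - Y_{j}) = 0.
  \end{equation}
  If $\mspan(V)$ contained $\mspan(V_{j})$, we could write $X_{j} - Y_{j} = VZ$
  with $Z \neq 0$, and~\eqref{eqn:orth} would give $\hcK(j\sigma) Z = 0$,
  contrary to invertibility.
  So we are in Part~(b) or~(c), and $j = k$.
  The conditions below level $k$ hold by the choice of $j$, and
  multiplying~\eqref{eqn:orth} by $L$ gives the one at level $k$.

  The remaining condition in Parts~(b) and~(c) also follows
  from~\eqref{eqn:factor}:
  \begin{equation*}
    G_{1}(k\sigma) - \hG_{1}(k\sigma)
      = L W^{\herm} \cK(k\sigma) \big( g_{1}(k\sigma) - V \hg_{1}(k\sigma) \big)
      = L \big( W^{\herm} \cB(k\sigma) - \hcB(k\sigma) \big) = 0. \qedhere
  \end{equation*}
\end{proof}

\begin{remark}%
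  \label{rem:invertible}
  Full rank of $V$ and $W$ cannot replace the invertibility of $\hcK$, even if
  the reduced transfer functions are extended by continuity.
  Let $e_{1}, e_{2}$ be the unit vectors in $\C^{2}$ and take
  \begin{equation*}
    \cK(s) = \begin{bmatrix} 1 & 0 \\ s - \sigma & 1 \end{bmatrix}, \quad
    \cB = \cC^{\herm} = V = e_{1}, \quad W = e_{2}, \quad \cN = 0, \quad \cH = 0.
  \end{equation*}
  Then $V_{1} = e_{1}$ and $V_{2} = V_{3} = 0$, so the subspace condition of
  Part~(a) holds.
  However, $\hcK(s) = s - \sigma$ and $\hcB = 0$.
  Thus $\hG_{1}(s) = 0$ for $s \neq \sigma$, whereas $G_{1}(s) = 1$ for all $s$.
\end{remark}


\subsection{Comparison with the projector argument}%
\label{subsec:compare}

We compare with the argument printed in~\cite{BenGW23} and its relatives
in~\cite{AsiABetal19, BenGW21, GoyPB23}; the results of~\cite{Wer21} are cited
here as they are quoted in~\cite{BenGW23}.
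Carried out for all of Theorem~\ref{thm:sym}, that argument first establishes
the primal and dual identities
\begin{align}
  V \hg_{j}(\sigma, \ldots, \sigma) & = g_{j}(\sigma, \ldots, \sigma),
    \label{eqn:primal} \\*
  \hcC(k\sigma) \hcK(k\sigma)^{-1} W^{\herm} & = \cC(k\sigma) \cK(k\sigma)^{-1},
    \label{eqn:dual}
\end{align}
each under its subspace condition.
Across the three parts, this involves the projectors
$V \hcK(s)^{-1} W^{\herm} \cK(s)$ at $s = \sigma, 2\sigma, 3\sigma$ and
$W \hcK(s)^{-\herm} V^{\herm} \cK(s)^{\herm}$ at $s = 2\sigma, 3\sigma$.
The reduced transfer functions are then expanded, and both identities are
substituted.

Our proof retains the content of~\eqref{eqn:primal}, in the sentence
following~\eqref{eqn:orth}.
It omits the projectors, the dual identity~\eqref{eqn:dual} and the final
substitution.
Relation~\eqref{eqn:factor}, which is used instead, is just the hypothesis on
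$W$ and involves no reduced quantity.
The nonlinear terms are handled once, in~\eqref{eqn:recursions}, for all levels
and parts.

The proof also asks less of the last subsystem.
In Parts~(b) and~(c), passing from~\eqref{eqn:orth} to the output does not use
$\hcK(k\sigma)^{-1}$.
If only $\hcK(\sigma), \ldots, \hcK((k-1)\sigma)$ are invertible, it still shows
that every solution $Z$ of
$\hcK(k\sigma) Z = W^{\herm} F_{k}(Y_{1}, \ldots, Y_{k-1})$, if there is one,
satisfies $\hcC(k\sigma) Z = G_{k}(\sigma, \ldots, \sigma)$.
For singular $\hcK(k\sigma)$, neither~\eqref{eqn:dual} nor the projectors at
$k\sigma$ are defined.


\subsection{Interpolation of other transfer functions}%
\label{subsec:general}

The argument is independent of the form of the maps $F_{j}$, of their number and
of the choice of frequencies.
The next proposition records this.

\begin{proposition}%
  \label{prp:general}
  Let $\mu_{1}, \ldots, \mu_{d} \in \C$ be points at which $\cC$ and $\cK$ are
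  defined and $\cK$ and $\hcK$ are invertible.
  For arbitrary maps $F_{j}\colon \C^{n \times m_{1}} \times \cdots \times
  \C^{n \times m_{j-1}} \to \C^{n \times m_{j}}$, with $F_{1}$ constant, define
  $X_{j}$ and $\hX_{j}$ by
  \begin{equation*}
    \cK(\mu_{j}) X_{j} = F_{j}(X_{1}, \ldots, X_{j-1}), \qquad
    \hcK(\mu_{j}) \hX_{j} = W^{\herm} F_{j}(V \hX_{1}, \ldots, V \hX_{j-1}).
  \end{equation*}
  Suppose that each index $j$ has at least one of the following properties:
  \begin{enumerate}[label = (\roman*)]
    \item $\mspan(V) \supseteq \mspan(X_{j})$;
    \item $\mspan(W) \supseteq
      \mspan\big( \cK(\mu_{j})^{-\herm} \cC(\mu_{j})^{\herm} \big)$, and no
      $F_{i}$ with $i > j$ depends on its $j$-th argument.
  \end{enumerate}
  Then $\cC(\mu_{j}) X_{j} = \hcC(\mu_{j}) \hX_{j}$ for $j = 1, \ldots, d$.
\end{proposition}

\begin{proof}
  Put $\Delta_{j} = X_{j} - V \hX_{j}$ and assume inductively that
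  $\Delta_{i} = 0$ for all $i < j$ with property~(i).
  The map $F_{j}$ depends only on arguments with such indices, so
  $W^{\herm} \cK(\mu_{j}) \Delta_{j} = 0$.
  Under~(i), we have $\Delta_{j} = VZ$ with $\hcK(\mu_{j}) Z = 0$, hence
  $\Delta_{j} = 0$.
  Under~(ii), we have $\cC(\mu_{j}) = L W^{\herm} \cK(\mu_{j})$ for some $L$,
  hence $\cC(\mu_{j}) \Delta_{j} = 0$.
\end{proof}

Together with~\eqref{eqn:mixed}, this yields the other numbered interpolation
results of~\cite{BenGW23}, again provided that $\hcK$ is invertible at the points
involved.
In~\cite[Props.~1 and~3]{BenGW23}, all subsystem states have property~(i).
In~\cite[Prop.~2]{BenGW23}, the states $g_{1}(\sigma_{1})$ and
$g_{1}(\sigma_{2})$ have property~(i), while $g_{1}(\sigma_{1} + \sigma_{2})$ and
$g_{2}(\sigma_{1}, \sigma_{2})$ have property~(ii).
In~\cite[Cor.~1]{BenGW23}, the state $X_{1} = g_{1}(\sigma_{1})$ has property~(i),
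and property~(ii) holds for the three equations at $\sigma_{2}$ with right-hand
sides $\cB(\sigma_{2})$, $\cN(\sigma_{1})(I_{m} \otimes X_{1})$ and
$\cH(\sigma_{1}, \sigma_{1})(X_{1} \otimes X_{1})$.


\section{Conclusions}%
\label{sec:conclusions}

We have reproved all three parts of the interpolation theorem
of~\cite{BenGW23}, whenever the reduced values in its statement are defined, from
one orthogonality relation for the first nonzero subsystem error.
The quadratic-bilinear form of the system matters only in that each subsystem is
a linear equation driven by earlier ones, and the reduced subsystem is its
projection.
The results concern function values.
Interpolation of derivatives and the choice of interpolation points have not been
considered.


\end{document}
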